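# Goh's condition and the choice of reference flow in the maximum principle for systems of flows

Claude

*Autonomous unpublished manuscript*

In Sussmann's maximum principle for systems of flows, the adjoint vector is transported by the differentials of a flow that contains the reference trajectory. A trajectory lies in many flows, and we ask how the necessary condition depends on the one chosen. We consider smooth control-affine systems with bounded controls, along a trajectory whose control stays uniformly inside the control set and on which the controlled vector fields are independent. Every classical multiplier survives if the flow comes from a log-Lipschitz feedback, or if trajectories that start at distance $\varepsilon$ from the reference stay within $O(\varepsilon)$ of it. If either bound is relaxed by any factor tending to infinity, there is a feedback flow whose multipliers are *exactly* the classical multipliers that satisfy Goh's condition. No flow whose trajectories stay within $O(\sqrt\varepsilon)$ gives a stronger condition, and an example shows that this bound is also sharp. Thus Goh's second-order condition is an instance of the first-order principle, with ordinary needle variations.

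## 1 Introduction

The Pontryagin Maximum Principle [1] has been refined along two main lines. The first concerns singular controls, for which maximization of the Hamiltonian says little. Goh [2] found that the adjoint vector should then also annihilate the Lie brackets of the controlled vector fields. His condition is proved by studying the second variation, or by building special variations in the directions of the brackets (cf. [3, Chapter 20], and [4] for a recent version under weaker hypotheses).

The second line concerns the object that is linearized to obtain the adjoint equation. Kaśkosz and Łojasiewicz [5] replaced the reference vector field by any Lipschitz selection that generates the reference trajectory, and feedback forms of the principle were studied further by Artstein [6]. Sussmann [7] dispensed with the vector field. In his version it suffices to have a flow whose maps are continuous near the trajectory and differentiable along it. The two lines were combined in [8], by admitting high-order variations into the framework of flows.

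The applications in [7] are to nonsmooth systems. But a smooth system also has a great many admissible flows through a given trajectory, most of them generated by nonlipschitz feedbacks, and each is a candidate for the role of reference flow. So it is natural to ask: *for a smooth problem, and with needle variations only, can the maximum principle for flows say more than the classical one, and if so, what?* We have not found this question in the literature. For a smooth feedback the answer is no, since controllability of a linear system is invariant under linear feedback.

We answer the question for smooth control-affine systems with bounded controls, assuming that the reference control is uniformly interior and that the controlled fields are independent along the trajectory. Let $\mathcal P$ be the space of classical multipliers, and $\mathcal G$ the subspace of those that satisfy Goh's condition. There are three thresholds.

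- **Regularity of the feedback.** A log-Lipschitz feedback preserves all of $\mathcal P$. For every modulus $\mu$ with $\mu(r)/(r\log(1/r))\to\infty$, some feedback with modulus $\mu$ has exactly $\mathcal G$ as its space of multipliers. In particular, this feedback can be Hölder continuous with every exponent less than $1$.
- **Linear excursions.** A flow that keeps an initial deviation $\varepsilon$ of size $O(\varepsilon)$ preserves $\mathcal P$. If deviations $O(\mu(\varepsilon))$ with $\mu(\varepsilon)/\varepsilon\to\infty$ are allowed, some flow has exactly $\mathcal G$.
- **Square-root excursions.** A flow with deviations $O(\sqrt\varepsilon)$ preserves $\mathcal G$. This fails in general if $\sqrt\varepsilon$ is multiplied by a factor tending to infinity.

Goh's condition is of course not new. What is new is that it coincides with the maximum principle for flows over a natural class of reference flows, together with the thresholds.

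The mechanism is as follows. Just after a time $\tau$, the feedback sends each nearby trajectory around a small loop whose signed area is, to first order, a *linear* function of its deviation. Closer trajectories make their loops sooner. All the flow maps are then differentiable along the reference trajectory, but their differentials jump at $\tau$ in the direction of a bracket, much as they jump at the interface in the refraction problem of [7]. The maximization condition forbids the corresponding jump of the adjoint vector, and this is Goh's identity. The work lies in arranging that the loops never collide, and that the drift, which acts on them at a much larger order, cancels.

Several ingredients are borrowed. The normal form of Section 2 is a version of Goh's transformation [2]. The relation between areas and brackets is classical (cf. [9]), and oscillating time-dependent feedbacks, including nonlipschitz ones, are standard in stabilization [10, 11]. Feeding a reachable direction into a new input direction is the idea of Heymann's lemma [12].

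## 2 Preliminaries on systems, flows, and multipliers

*The system.* We consider

$$\dot y=f_0(y)+\sum_{i=1}^m u_if_i(y),\qquad y\in\mathbb R^n,\quad u\in U,\quad a\le t\le b,\tag{1}$$

and a reference trajectory $\xi_*$ with measurable control $u_*$. Throughout, we assume:

- (A1) the $f_i$ are smooth, and $U\subseteq\mathbb R^m$ is bounded;
- (A2) there is $\delta>0$ such that $u_*(t)+c\in U$ for all $t$ and all $|c|\le\delta$;
- (A3) $f_1,\dots,f_m$ are linearly independent at every point of $\xi_*$.

*Flows.* As in [7], a flow is a family $\Phi=\{\Phi_{t,s}\}_{a\le s\le t\le b}$ of possibly partially defined maps of $\mathbb R^n$ such that $\Phi_{t,t}$ is the identity and $\Phi_{t,s}\circ\Phi_{s,r}=\Phi_{t,r}$.

**Definition 1.** A flow $\Phi$ is a *reference flow* if

1. its curves $t\mapsto\Phi_{t,s}(y)$ are trajectories of (1), and $\xi_*$ is one of them;
2. each $\Phi_{t,s}$ is defined and continuous near $\xi_*(s)$, and has a differential $M_{t,s}$ at $\xi_*(s)$.

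It is *nondegenerate* if all the $M_{t,s}$ are invertible. ◇

A *gauge* is a positive function $\mu$ on $(0,1)$. Limits involving gauges are taken as $r\downarrow0$.

**Definition 2.** A reference flow is *$\mu$-calm* if for each $s$ there is a constant $C$ such that

$$\sup_{t\ge s}|\Phi_{t,s}(y)-\xi_*(t)|\le C\mu(|y-\xi_*(s)|)$$

for all $y\neq\xi_*(s)$ near $\xi_*(s)$. It is *calm* if this holds with $\mu(r)=r$. ◇

Differentiability gives a linear bound for each fixed $t$. Calmness asks for uniformity in $t$.

*Feedbacks.* A feedback is a $U$-valued map $k(t,y)$, defined near the graph of $\xi_*$, measurable in $t$ and continuous in $y$, with $k(t,\xi_*(t))=u_*(t)$. It *has modulus $\mu$* if $|k(t,y)-k(t,y')|\le\mu(|y-y'|)$ for all $t$ and all sufficiently close $y\ne y'$. It is *continuous* if it has a modulus tending to $0$. It *generates* $\Phi$ if the closed-loop equation has unique solutions and $\Phi$ is its flow.

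*Multipliers.* By (A2), maximization of the Hamiltonian amounts to

$$\omega(t)\cdot f_i(\xi_*(t))=0\qquad(a<t\le b,\ 1\le i\le m).\tag{2}$$

**Definition 3.** We define three linear spaces of covector fields $\omega$ on $[a,b]$.

- $\mathcal P$ consists of the absolutely continuous solutions of the classical adjoint equation $\dot\omega=-\omega\,(Df_0+\sum_i u_{*,i}Df_i)(\xi_*)$ that satisfy (2).
- $\mathcal G$ consists of the $\omega\in\mathcal P$ such that $\omega(t)\cdot[f_i,f_j](\xi_*(t))=0$ for all $t$ and all $1\le i<j\le m$.
- $\mathcal F(\Phi)$ consists of the solutions of the integrated adjoint equation $\omega(s)=\omega(t)M_{t,s}$, $s\le t$, that satisfy (2). ◇

A smaller space means a stronger necessary condition, whatever the cost and the target (cf. Section 5).

*A normal form.* The following coordinates are used in all the proofs.

**Lemma 1.** *Near the graph of $\xi_*$ there are time-dependent coordinates $z=(x,w)\in\mathbb R^m\times\mathbb R^{n-m}$, smooth in $y$ and Lipschitz in $t$ together with their $y$-derivatives, in which $\xi_*=0$, the vector $f_i(\xi_*(t))$ is the $i$-th basis vector, and (1) becomes*

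$$\dot x=v,\qquad \dot w=A(t)x+\frac12\sum_{i<j}B_{ij}(t)(x_iv_j-x_jv_i)+O(|z|^2).\tag{3}$$

*Here $A$ is bounded and measurable, and $B_{ij}$ is the $w$-component of $[f_i,f_j](\xi_*(t))$, which is Lipschitz in $t$. The controls are related by*

$$u=u_*(t)+\Gamma(t,z)^{-1}(v-h(t,z)),\tag{4}$$

*where $\Gamma(t,0)=I$, $h(t,0)=0$, and $\Gamma,h$ are Lipschitz in $z$ uniformly in $t$. In these coordinates, $\mathcal P$ is the set of constant covectors $(0,p)$ with $pA=0$ a.e., and $\mathcal G$ is the subset on which all the $pB_{ij}$ vanish.*

*Proof.* By (A3) there is a Lipschitz invertible matrix $P(t)$ that takes $f_i(\xi_*(t))$ to the $i$-th basis vector, for $1\le i\le m$. Put $z=P(t)(y-\xi_*(t))$. Then $v=\dot x$ equals $h+\Gamma(u-u_*)$, with $h,\Gamma$ as stated. In terms of $v$,

$$\dot w=g(t,z)+\sum_jv_jG_j(t,z),\qquad g(t,0)=G_j(t,0)=0,$$

where $g$ is measurable in $t$, and the $G_j$ and their $z$-derivatives are Lipschitz in $t$. After replacing $w$ by $Q(t)w$, where $\dot Q=-Q\,\partial_wg(t,0)$ and $Q(a)=I$, we may assume $\partial_wg(t,0)=0$. Let

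$$A=\partial_xg(t,0),\qquad C_{ij}=\partial_{x_i}G_j(t,0),\qquad D_j=\partial_wG_j(t,0).$$

Finally, replace $w$ by $w-\frac12\sum_{i,j}C_{ij}x_ix_j-\sum_jx_jD_jw$. Since $v$ is bounded, $\dot w=O(|z|)$, and $C_{ij},D_j$ are Lipschitz, differentiation gives (3) with $B_{ij}=C_{ij}-C_{ji}$.

The vector $B_{ij}$ is the $w$-component at $z=0$ of the bracket of the fields $(e_i,G_i)$ and $(e_j,G_j)$. These fields are combinations of $f_1,\dots,f_m$ with coefficient matrix $\Gamma^{-1}$, and $\Gamma(t,0)=I$. So their bracket agrees with $[f_i,f_j]$ at $z=0$ modulo the $x$-directions.

An absolutely continuous $\omega$ belongs to $\mathcal P$ exactly when its pairing with every solution of the linearized control system is constant. This property is invariant under our changes of variables. The linearization of (3) is $\dot W=AX$ with $\dot X$ arbitrary, and the last assertion follows. ◇

*Slowly varying functions.* We write $L=\log(1/r)$ and $\mathsf D=r\,\partial/\partial r$.

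**Lemma 2.** *Let $F\ge1$ be continuous on an interval $(0,S_0]$, and let $\nu(r)\to\infty$. There is a smooth nondecreasing function $S(r)>0$, defined for small $r$, such that*

$$S(r)\to0,\qquad F(S(r))\le\nu(r),\qquad F(S(r))\,L\,\mathsf DS\to0 .$$

*Proof.* In the variable $\lambda=\log L$ we have $L\,\mathsf DS=-dS/d\lambda$. For large $j$, let $F_j$ be the maximum of $F$ on $[2^{-j-1},S_0]$. Choose $\lambda_j$ such that $\lambda_{j+1}-\lambda_j\ge F_j$, and such that $\nu\ge F_j$ for $\lambda\ge\lambda_j$. On $[\lambda_j,\lambda_{j+1}]$, let $S$ decrease from $2^{-j}$ to $2^{-j-1}$, being constant near the ends and having slope at most $2^{-j}/F_j$ in absolute value. ◇

## 3 The main theorems

We first determine which multipliers a flow must preserve.

**Theorem 1.** *Assume (A1)–(A3), and let $\Phi$ be a reference flow.*

1. *If $\Phi$ is calm, then $\mathcal P\subseteq\mathcal F(\Phi)$. The same is true if $\Phi$ is generated by a feedback with $|k(t,y)-u_*(t)|\le Cr\log(1/r)$ whenever $r=|y-\xi_*(t)|$ is small.*
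2. *If $\Phi$ is $\sqrt r$-calm, then $\mathcal G\subseteq\mathcal F(\Phi)$.*
3. *If $\Phi$ is nondegenerate, there is a dense open subset of $[a,b]$ on which every $\omega\in\mathcal F(\Phi)$ is locally Lipschitz and solves the classical adjoint equation. If $\Phi$ is also calm, then $\mathcal F(\Phi)=\mathcal P$.*

*Proof.* Fix $s$ and a vector $\zeta$. Let $z_\varepsilon=(x_\varepsilon,w_\varepsilon)$ be the curve of $\Phi$ with $z_\varepsilon(s)=\varepsilon\zeta$, and let $v_\varepsilon=\dot x_\varepsilon$. For each fixed $t\ge s$,

$$z_\varepsilon(t)/\varepsilon\to M_{t,s}\zeta=:(X(t),W(t))\qquad\text{as }\varepsilon\downarrow0.\tag{5}$$

To prove that a constant covector $(0,p)$ belongs to $\mathcal F(\Phi)$, we must show that $pW$ is constant.

Suppose first that $|z_\varepsilon|\le C\varepsilon$ on an interval $J$, for all small $\varepsilon$. Then the convergence (5) holds in $L^1(J)$. The $v_\varepsilon$ are bounded and their primitives $x_\varepsilon$ tend to zero uniformly, so $v_\varepsilon\to0$ weak-$*$ in $L^\infty(J)$. If we integrate (3), divide by $\varepsilon$, and pass to the limit, the bracket terms disappear. Hence

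$$W\text{ is Lipschitz on }J,\qquad \dot W=AX\ \text{ a.e. on }J.\tag{6}$$

This proves (1) for calm flows.

Under the feedback hypothesis, (3) and (4) give $|v|+|\dot z|\le C_1|z|\log(1/|z|)$ for small $z$. By comparison,

$$|z(t)|\le|z(t_0)|^{\exp(-C_1(t-t_0))}$$

for $t\ge t_0$, when $|z(t_0)|$ is small. Take a finite partition of $[s,b]$ whose mesh $\ell$ satisfies $e^{-C_1\ell}\ge3/4$. By (5), $z_\varepsilon=O(\varepsilon)$ at the partition points, so $z_\varepsilon=O(\varepsilon^{3/4})$ uniformly. If $pA=0$, then (3) gives $p\dot w_\varepsilon=O(\varepsilon^{3/2}\log(1/\varepsilon))$. So $pW$ is constant, and (1) is proved.

For (2), let $(0,p)\in\mathcal G$. Then $p\dot w_\varepsilon=O(|z_\varepsilon|^2)$. The functions $|z_\varepsilon|^2/\varepsilon$ are uniformly bounded, by $\sqrt r$-calmness, and tend to zero pointwise, by (5). So $\int_s^b|z_\varepsilon|^2dt=o(\varepsilon)$, and $pW$ is constant.

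For (3), and for large integers $l$, let $Z_l$ be the set of times $t$ such that

$$|\Phi_{t,a}(y)-\xi_*(t)|\le l\,|y-\xi_*(a)|\quad\text{whenever }|y-\xi_*(a)|\le1/l.$$

These sets are closed, because trajectories are continuous, and they cover $[a,b]$, by differentiability. By Baire's theorem the union of their interiors is dense.

Let $J\subseteq(a,b]$ be an interval contained in some $Z_l$. Let $X(t)$ and $W(t)$ now denote the upper and lower blocks of the matrix $M_{t,a}$. They satisfy (6). If $\omega\in\mathcal F(\Phi)$, then $\omega(t)=(0,p(t))$ by (2), and $p(t)W(t)=\omega(a)$. Since $W(t)$ has full row rank, $p$ is locally Lipschitz on $J$. Differentiating, we find $(pA,\dot p)\,M_{t,a}=0$ a.e. So $pA=0$ and $\dot p=0$ a.e., which is the classical adjoint equation.

If $\Phi$ is calm, we can take $J=(a,b]$, and (6) holds up to $t=a$. Then $\omega(a)=pW(a)=(0,p)$. So $\mathcal F(\Phi)\subseteq\mathcal P$, and (1) gives equality. ◇

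*Remark 1.* Nondegeneracy is needed in (3). For $\dot x=u$, $\dot w=x$, at rest at the origin, $\mathcal P=\{0\}$. The feedback $u=-x\log(1/|x|)$ gives $|x(t)|=|x(s)|^{\exp(t-s)}$. Its flow is calm, and $M_{t,s}=\operatorname{diag}(0,1)$ for $s<t$. Hence $dw\in\mathcal F(\Phi)$.

The following is our main result.

**Theorem 2.** *Assume (A1)–(A3), and let $\mu$ be a gauge. In each of the following cases there is a continuous feedback $k$ that generates a nondegenerate, $\sqrt r$-calm reference flow $\Phi$ with*

$$\mathcal F(\Phi)=\mathcal G$$

*and with the additional property stated.*

1. *If $\mu(r)/r\to\infty$, then $\Phi$ can be taken $\mu$-calm.*
2. *If $\mu(r)/(r\log(1/r))\to\infty$, then $k$ can be taken with modulus $\mu$.*

So both hypotheses of Theorem 1(1) are sharp along *every* trajectory satisfying (A1)–(A3) for which $\mathcal G\neq\mathcal P$. Together with Theorem 1(2), we obtain a characterization of Goh's condition.

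**Corollary 1.** *Under (A1)–(A3), $\mathcal G$ is the intersection of the spaces $\mathcal F(\Phi)$ over all $\sqrt r$-calm reference flows, and a single flow attains this intersection.*

## 4 Construction of the feedback

In this section we prove Theorem 2. If $m=1$, then $\mathcal G=\mathcal P$ and the open-loop control will do. So assume $m\ge2$. We refer to the two cases of the theorem as Case 1 and Case 2.

*Regular times.* For an open interval $J$, let $\mathcal A(J)$ be the smallest linear space of matrices that contains $A(t)$ for a.e. $t\in J$. Call $\tau\in(a,b)$ *regular* if it lies in an open interval all of whose open subintervals have the same $\mathcal A$. Regular times are dense, because every interval has a subinterval on which $\dim\mathcal A$ is minimal.

*Oscillatory integrals.* Let $\beta(\lambda)$ be the supremum of $|\int_Je^{\mathrm i\lambda't}A(t)\,dt|$ over all intervals $J\subseteq[a,b]$ and all $|\lambda'|\ge\lambda$. Approximating $A$ in $L^1$ by step functions shows that $\beta(\lambda)\to0$ as $\lambda\to\infty$. If $g$ is of class $C^1$ and vanishes at the ends of $J$, integration by parts gives

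$$\Big|\int_Jg(t)e^{\pm \mathrm i\lambda t}A(t)\,dt\Big|\le\beta(\lambda)\operatorname{Var}(g).\tag{7}$$

*Cutoff functions.* Let $I_+=[2,3]$ and $I_-=[5,6]$. Fix smooth functions $\chi,\alpha,\kappa$ on $\mathbb R$ with these properties:

- $\chi$ and $\alpha$ vanish outside $I_+\cup I_-$;
- in each $I_\pm$, the function $\chi$ rises monotonically from $0$ to $1$, equals $1$ exactly on an interval $J_\pm$ of length $1/4$, and falls monotonically to $0$;
- $\alpha'=\pm1$ on $I_\pm\cap\operatorname{supp}\chi$;
- $\kappa$ is supported in $(1,7)$, $|\kappa|\le1$, and $\kappa=\pm1$ on a neighborhood of $I_\pm$.

*Rotationally symmetric loops.* We first send the point $r>0$ of the complex plane around two loops, of areas about $r/8$ and $-r/8$, on which the drift has no first-order effect. The variable $s$ will stand for $t-\tau$, and $\mathsf D$ is taken at fixed $s$.

**Lemma 3.** *Let $\tau$ be regular. In either case there are smooth functions $S(r)>0$, $\rho(r)>0$, and $c(s,r)\in\mathbb C\setminus\{0\}$, defined for $s\in\mathbb R$ and small $r>0$, such that:*

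- (L1) *$S$ is nondecreasing, and $S$, $\mathsf D\log S$, $r/S$ tend to $0$; also $r\le\rho\le\sqrt r$ and $\frac13\le\mathsf D\log\rho\le2$;*
- (L2) *$c=r$ unless $s/S\in I_+\cup I_-$; also $r/2\le|c|\le2\rho$ and $\mathsf D\log|c|\ge\frac13$;*
- (L3) *$\sup_s|\partial_sc|\to0$, and $\rho\int|\partial_sc|\,ds=O(r)$;*
- (L4) *$\frac12\operatorname{Im}\int_{SI_\pm}\bar c\,\partial_sc\,ds=\pm r/8+o(r)$;*
- (L5) *$\int_{SI_\pm}c(s,r)A(\tau+s)\,ds=o(r)$.*

*In Case 1, $\rho\le\mu$. In Case 2, $|\partial_s\log c|+|\mathsf D\partial_s\log c|\le C\theta(r)$, where $\theta\ge1/S$ is nonincreasing, $\mathsf D\log\theta\to0$, $\theta(r^3)\le C\theta(r)$, and $r\theta(r)=o(\mu(r))$.*

*Proof.* We will choose $S(r)$ and $N(r)\ge1$ with $rN\to0$. Put

$$\sigma=s/S,\qquad \rho=\sqrt{r/N},\qquad c_0(s,r)=r\,(\rho/r)^{\chi(\sigma)}e^{\mathrm iN\alpha(\sigma)} .$$

In each of the two time windows, the point moves out to radius $\rho$, turns there, comes back, and undoes the rotation at radius $r$. Note that $\rho/r\to\infty$. The length of the path is $O(\rho N)=O(r/\rho)$. By dominated convergence,

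$$\frac12\operatorname{Im}\int_{SI_\pm}\bar c_0\,\partial_sc_0\,ds=\frac r2\int_{I_\pm}(r/\rho)^{2(1-\chi)}\alpha'\,d\sigma=\pm\frac r8+o(r).\tag{8}$$

Let

$$E_\pm(r)=\int_{SI_\pm}(|c_0|-r)\,e^{\mathrm iN\alpha(\sigma)}A(\tau+s)\,ds .$$

The factor $|c_0|-r$ has variation at most $2\rho$ in each window. On its support the phase is linear in $s$, with frequency $\pm N/S$. So (7) gives

$$|E_\pm|\le2\rho\,\beta(N),\qquad \int_{SI_\pm}c_0\,A(\tau+s)\,ds=E_\pm+O(rS).\tag{9}$$

*Case 1.* Apply Lemma 2 with $F=S^{-8}$ and

$$\nu=\min\{1/r,\ \mu(r)/r,\ 1/\beta(r^{-1/2})\}.$$

Take $N=S^4/r$, so that $\rho=r/S^2$, and let $c=c_0$. Then $\rho\le\mu$ and $N\ge r^{-1/2}\ge S^{-4}$. By (9), $|E_\pm|\le2rS^6$, which proves (L5). Both $\mathsf D\log|c|$ and $\mathsf D\log\rho$ equal $1+O(S^{-2}\mathsf DS)=1+o(1)$. Finally,

$$|\partial_sc|\le C\rho\,(\log(1/S)+N)/S\le C'\rho N/S=C'S .$$

With (8), this proves all the assertions.

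*Case 2.* Now $N$ must be small and $\rho$ close to $\sqrt r$. The bound (9) is then too weak, so we cancel $E_\pm$ exactly.

Let $\mathcal A$ be the common value of $\mathcal A(J)$ near $\tau$. For small $S$, the linear map

$$C_c^\infty(\operatorname{int}J_\pm,\mathbb C)\to\mathcal A\otimes\mathbb C,\qquad g\mapsto\int g(s/S)A(\tau+s)\,ds,$$

is onto. Indeed, a functional that annihilates its image annihilates $A$ a.e. on $\tau+SJ_\pm$, hence annihilates $\mathcal A$. For fixed $g$ the integral is smooth in $S$. So the map has smooth right inverses locally in $S$, each with values in a fixed finite-dimensional space. A partition of unity in $S$ combines them into a right inverse $T^\pm_S$ that is smooth in $S$.

Let $\Lambda(S)$ be a continuous upper bound for the norms of $T^\pm_S$ and $\partial_ST^\pm_S$, regarded as maps into $C^2$. Choose a smooth nonincreasing function $N(S)\ge1/S$ such that

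$$\Lambda(S)\,\beta(N(S))\le S.\tag{10}$$

Apply Lemma 2 with $\nu=\min\{L,(\mu(r)/(rL))^{1/2}\}$, and with $F$ a high fixed power of $\Lambda+N+|dN/dS|$. Then $N/S\le\nu$.

In the finitely many formulas below, each term that arises from the dependence of $S$ on $r$ is bounded by $L\,\mathsf DS$ times a polynomial in $\Lambda$, $N$, $|dN/dS|$, apart from the displayed factors of $\rho$. We call such terms *negligible*. They tend to zero by the choice of $F$, even after multiplication by $\Lambda$. In particular, up to negligible terms,

$$\mathsf D\log\rho=\tfrac12,\qquad \mathsf D\log c_0=1-\tfrac12\chi(\sigma).\tag{11}$$

Therefore $\mathsf D$ of the scalar factor in the integrand of $E_\pm$ equals $\big((1-\frac12\chi)|c_0|-r\big)e^{\mathrm iN\alpha}$, plus $\rho$ times a negligible term. The amplitude in parentheses vanishes off $\operatorname{supp}\chi$ and has variation $O(\rho)$. By (7), (9) and (10),

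$$\Lambda\,(|E_\pm|+|\mathsf DE_\pm|)=o(\rho).\tag{12}$$

Since $E_\pm\in\mathcal A\otimes\mathbb C$, we can define

$$c=c_0+c_1,\qquad c_1(s,r)=-\sum_\pm\big(T_S^\pm E_\pm(r)\big)(\sigma).$$

Then (L5) follows from (9). By (12), the functions $c_1$, $\partial_\sigma c_1$, $\mathsf Dc_1$ and $\mathsf D\partial_\sigma c_1$ are all $o(\rho)$. Hence $c_1$ changes the length by $o(\rho)$, and it changes the areas by $o(\rho^2N)=o(r)$. This gives (L4) and the second part of (L3).

On the support of $c_1$ we have $c_0=\rho e^{\mathrm iN\alpha}$. So $q=c_1/c_0$ satisfies

$$|q|+|\mathsf Dq|=o(1),\qquad |\partial_\sigma q|+|\mathsf D\partial_\sigma q|=o(N).$$

Since $\log c=\log c_0+\log(1+q)$, (11) gives (L1) and (L2). Moreover,

$$\partial_s\log c_0=\frac1S\Big(\tfrac12\chi'(\sigma)(L-\log N)+\mathrm iN\alpha'(\sigma)\Big).$$

It follows that $|\partial_s\log c|+|\mathsf D\partial_s\log c|\le C\theta$, where $\theta=LN/S$.

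This $\theta$ is nonincreasing, and $r\theta\le rL\nu=o(\mu)$. Because $L\,\mathsf D(N/S)$ is negligible, $\mathsf D\log\theta\to0$, and $N/S$ changes by $o(1)$ between $r^3$ and $r$. So $\theta(r^3)\le C\theta(r)$. Finally, $|\partial_sc|\le C\rho\theta\le C\sqrt r\,L^2\to0$. ◇

*A planar flow.* The loops of Lemma 3 have areas proportional to $\pm r$. To obtain a linear function of the initial point, we change its radius before each loop. Define

$$H_s(re^{\mathrm i\phi})=r\Big(1+\tfrac12\kappa\big(s/S(r)\big)\cos\phi\Big)e^{\mathrm i\phi},\qquad R_s(re^{\mathrm i\phi})=c(s,r)e^{\mathrm i\phi},$$

and let $\gamma_s=R_s\circ H_s$, with $\gamma_s(0)=0$.

On a small disc, $H_s$ is increasing along each ray, by (L1), and $R_s$ maps circles onto circles of increasing radius, by (L2). So $\gamma_s$ is an embedding, smooth with smooth inverse away from $0$. It satisfies $|\gamma_s(\zeta)|\ge|\zeta|/4$, and its image contains a fixed disc.

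Let $\zeta=re^{\mathrm i\phi}$ and $r_\pm=r(1\pm\frac12\cos\phi)$. By (L1), $S(r')/S(r)\to1$ uniformly for $r/2\le r'\le2r$. Since $\kappa=\pm1$ near $I_\pm$, for small $r$ we have

$$\gamma_s(\zeta)=c(s,r_\pm)e^{\mathrm i\phi}\ \text{ if }s\in S(r_\pm)I_\pm,\qquad \gamma_s(\zeta)=H_s(\zeta)\ \text{ otherwise}.\tag{13}$$

In particular, $\gamma_s(\zeta)=\zeta$ unless $S(r)<s<7S(r)$.

Define a vector field $V$ by $V(s,\gamma_s(\zeta))=\partial_s\gamma_s(\zeta)$. It is smooth except at $(s,Z)=(0,0)$. It vanishes for $s\le0$, and for each $s_0>0$ it vanishes on a set $\{s\ge s_0,\ |Z|\le r_0\}$. By (L1) and (L3), $V(s,Z)\to0$ uniformly in $s$ as $Z\to0$, so $V$ is continuous. A solution of $\dot Z=V(s,Z)$ that is nonzero at some time is one of the curves $\gamma_s(\zeta)$ with $\zeta\ne0$, and these curves stay away from $0$. So solutions are unique.

In Case 2 we also need a modulus for $V$. Near each point with $Z\neq0$, the field $V$ is either the velocity field of $H$, whose differential is $O(1/S)$, or that of $R$. The latter is $Z\,\partial_s\log c(s,r)$, where $r$ is determined by $|c(s,r)|=|Z|$. Here $r\ge|Z|^3$, by (L1) and (L2). Lemma 3 therefore gives

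$$|D_ZV|\le C\theta(|Z|^3)\le C'\theta(|Z|).$$

Since $\mathsf D\log\theta\to0$, we have $\int_0^d\theta\le2d\,\theta(d)$ for small $d$. Integrating along segments, we obtain

$$|V(s,Z)-V(s,Z')|\le Cd\,\theta(d),\qquad d=|Z-Z'|.\tag{14}$$

*The jump of the differential.* Apply to (3) the feedback

$$v_1+\mathrm iv_2=V(t-\tau,x_1+\mathrm ix_2),\qquad v_j=0\quad(j>2).$$

Start at time $\tau$ from $(x^0,w^0)$, of norm $\varepsilon$, and write $x^0_1+\mathrm ix^0_2=re^{\mathrm i\phi}$. If $r=0$, then $x$ does not move. Otherwise $x$ is back at $x^0$ from time $t_1=\tau+7S(r)$ on. By (L1), (L2), and Gronwall's inequality applied to $|\dot w|\le C|z|$,

$$\sup|z|\le C\rho(\varepsilon)\le C\sqrt\varepsilon.\tag{15}$$

We integrate the terms of (3) over $[\tau,t_1]$.

- The remainder contributes $O(\varepsilon S(r))$, by (15).
- The term $Ax$ contributes $o(r)+O(\varepsilon S(r))$. Indeed, (13) and (L5) apply to $x_1,x_2$ in the two windows. At other times, and for the other coordinates, $x=O(\varepsilon)$.
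- The terms with $(i,j)\neq(1,2)$ contribute $O(\varepsilon S(r))$, because $x_j$ is constant for $j>2$ and $v$ is bounded.
- The term with $(i,j)=(1,2)$ vanishes while the motion is radial. In the two windows, replacing $B_{12}(t)$ by $B_{12}(\tau)$ costs $O(rS(r))$, by (L2) and (L3). By (L4), what remains is $\frac18(r_+-r_-)B_{12}(\tau)+o(r)$.

Now $r_+-r_-=r\cos\phi=x_1^0$. After $t_1$ we have $v=0$ and $z=O(\varepsilon)$. So, for each fixed $t>\tau$ and all small $\varepsilon$,

$$x(t)=x^0,\qquad w(t)=w^0+\int_\tau^tA(t')\,dt'\;x^0+\tfrac18x^0_1B_{12}(\tau)+o(\varepsilon).\tag{16}$$

The same construction applies to any pair of indices $i<j$.

*Proof of Theorem 2.* Let $\mathcal B$ be the span of all the vectors $B_{ij}(t)$. Choose a basis of $\mathcal B$ of the form $B_l=B_{i_lj_l}(\tau_l)$. The $B_{ij}$ are continuous and take values in $\mathcal B$, so we may move the $\tau_l$ slightly to make them regular and distinct.

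For each $l$, construct the field above at time $\tau_l$ in the plane of $(x_{i_l},x_{j_l})$, and let $v(t,x)$ be the sum of these fields. On a thin enough tube around the graph of $\xi_*$, the summands act on disjoint time intervals. Define $k$ on this tube by (4). By (A2), after shrinking the tube, $k$ is a continuous feedback. In Case 2 it has modulus $\mu$, by (14) and because $d\,\theta(d)=o(\mu(d))$.

The closed-loop equation for $x$ does not involve $w$, and it has unique solutions. The equation for $w$ is Lipschitz in $w$. So $k$ generates a flow $\Phi$ of continuous, partially defined maps.

Between the times $\tau_l$, the control $v$ vanishes near the reference trajectory. By (16) and the chain rule, every $\Phi_{t,s}$ is differentiable at $\xi_*(s)$, with

$$M_{t,s}(X,W)=(X,\,W+K_{t,s}X),\qquad K_{t,s}X=\int_s^tA(t')\,dt'\,X+\frac18\sum_{s\le\tau_l<t}X_{i_l}B_l .$$

Thus $\Phi$ is a nondegenerate reference flow. Trajectories that start at distance $\varepsilon$ reach each later $\tau_l$ at distance $O(\varepsilon)$. So (15) and (L1) show that $\Phi$ is $\sqrt r$-calm, and $\mu$-calm in Case 1.

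Let $\omega\in\mathcal F(\Phi)$. By (2), $\omega(t)=(0,p(t))$ for $t>a$. The integrated adjoint equation reads

$$\omega(s)=(p(t)K_{t,s},\,p(t)).$$

So $p$ is constant, and $pK_{t,s}=0$ for $a<s<t$. Intervals that contain no $\tau_l$ give $pA=0$ a.e. The other intervals then give $pB_l=0$ for every $l$. Hence $p$ annihilates $\mathcal B$, and $\omega(a)=(0,p)$ as well. By Lemma 1, $\omega\in\mathcal G$. The reverse inclusion follows from the formula for $M_{t,s}$. ◇

## 5 Goh's condition from needle variations

We now check that the theorem of [7] applies to these flows. Suppose that $\xi_*$ minimizes a smooth function $\psi(y(b))$ among the trajectories of (1) with $y(a)=\xi_*(a)$ and $y(b)\in\mathcal T$. Let $K$ be a Boltyanskii approximating cone to $\mathcal T$ at $\xi_*(b)$, and let $K^\dagger$ be its polar. Let $\Phi$ be a nondegenerate reference flow.

A set $\mathcal V$ of pairs $(\eta,t)\in\mathbb R^n\times[a,b]$ is *variational* if, for any finitely many members $(\eta_j,t_j)$, there is a continuous map $Y(\varepsilon,y)$ with the following properties. It is defined for small $\varepsilon_j\ge0$ and $y$ near $\xi_*(a)$, the point $Y(\varepsilon,y)$ is reachable from $y$ over $[a,b]$, and

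$$Y(\varepsilon,y)=\xi_*(b)+M_{b,a}(y-\xi_*(a))+\sum_j\varepsilon_jM_{b,t_j}\eta_j+o\big(|\varepsilon|+|y-\xi_*(a)|\big).$$

For such a set, Theorem 1 of [7] gives a nonzero pair $(\omega_0,\omega)$ with $\omega(s)=\omega(t)M_{t,s}$, with $\omega(t)\cdot\eta\le0$ for all $(\eta,t)\in\mathcal V$, and with

$$\omega_0\ge0,\qquad -\omega(b)-\omega_0\,d\psi(\xi_*(b))\in K^\dagger.\tag{17}$$

To obtain this form from [7], take as system all flows whose curves solve (1), use the cost $c_{t,s}=\psi\circ\Phi_{t,s}-\psi$, and subtract $\omega_0\,d\psi(\xi_*(t))$ from the adjoint vector.

**Proposition 1.** *If $\xi_*$ is optimal and the nondegenerate reference flow $\Phi$ is generated by a continuous feedback, then (17) holds for some nonzero pair $(\omega_0,\omega)$ with $\omega\in\mathcal F(\Phi)$.*

*Proof.* It suffices to show that the pairs $(\sum_ic_if_i(\xi_*(t)),t)$, with $|c|\le\delta$ and $a<t\le b$, form a variational set. Given finitely many of them, interrupt $\Phi$ by applying the open-loop control $u_*+c^j$ for a time $\varepsilon_j$. Intervals belonging to the same $t_j$ are placed end to end, in a block that finishes at $t_j$. The resulting endpoint map is continuous, since uniqueness of solutions makes $\Phi$ jointly continuous.

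Compare the interrupted and uninterrupted curves that start from the same point at the beginning of a block. Throughout the block, both are within $o(1)$ of $\xi_*(t_j)$, and there $k-u_*=o(1)$. So at time $t_j$ they differ by $\sum\varepsilon_l\eta_l+o(|\varepsilon|)$, where the sum is over the block. The chain rule, applied to the maps of $\Phi$ between consecutive distinct times $t_j$, gives the required expansion. ◇

With a flow from Theorem 2, Proposition 1 says that (17) holds with $\omega\in\mathcal G$. This is the known necessary condition (cf. [4, Theorem 2.3]). Here it comes from first-order needle variations, and it holds for one multiplier at all times, whatever the dimension of $\mathcal P$.

As an illustration, take the nonholonomic integrator

$$\dot x=u,\qquad \dot w=\tfrac12(x_1u_2-x_2u_1),\qquad |u|\le1,$$

starting at the origin, and minimize $w(b)$ subject to $x(b)=0$. The trajectory that stays at rest is not optimal. It satisfies the classical principle, with $\omega_0=1$ and $\omega=-dw$. By Theorem 1, it also satisfies the principle for every reference flow generated by a log-Lipschitz feedback.

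But $\mathcal G=\{0\}$, and (17) with $\omega=0$ and $K$ the $w$-axis forces $\omega_0=0$. So this trajectory is rejected by the flow of a feedback with modulus $r\log(1/r)\log\log(1/r)$. That modulus still satisfies Osgood's uniqueness condition.

## 6 Beyond the exponent 1/2

Our last example shows that Theorem 1(2) cannot be improved in general. On the time interval $[-1,1]$, consider

$$\dot x=u\in[-1,1]^3,\qquad \dot w=x_2x_3,$$

at rest at the origin. Assumptions (A1)–(A3) hold and the controlled fields commute, so $\mathcal G=\mathcal P=\mathbb R\,dw$.

**Proposition 2.** *If $\mu(r)/\sqrt r\to\infty$, this system has a nondegenerate $\mu$-calm reference flow $\Phi$, generated by a continuous feedback, with $\mathcal F(\Phi)=\{0\}$.*

*Proof.* Apply Lemma 2 with $F=S^{-4}$ and $\nu=\min\{L,\mu(r)/\sqrt r\}$. Put $\rho=\sqrt{r/S}$. For small $r$, the function $\rho$ is increasing and $\rho\le\mu$. Choose $g\in C_c^\infty((1,2))$ with $\int g^2=1$. With $r=|x_1|$, define

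$$k(t,x)=\frac{\rho(r)}{S(r)}\,g'\big(t/S(r)\big)\,(0,\,1,\,\operatorname{sgn}x_1),$$

and let $k=0$ when $x_1=0$. This feedback is continuous, because $\rho/S\to0$. Solutions are unique, because $x_1$ is constant along them.

Start at a time $s\le0$ from a point of norm $\varepsilon$. The coordinates $x_2$ and $x_3$ are displaced by $\rho\,g(t/S)$ and $(\operatorname{sgn}x_1)\rho\,g(t/S)$, and then return to their initial values. By any fixed time $t>0$, the coordinate $w$ has gained

$$(\operatorname{sgn}x_1)\rho^2S+O\big(\varepsilon\rho(\varepsilon)+\varepsilon^2\big)=x_1+o(\varepsilon).$$

So $M_{t,s}(X,W)=(X,W+X_1)$ when $s\le0<t$. For all other pairs $s\le t$, the differential $M_{t,s}$ is the identity. All deviations are $O(\rho(\varepsilon))$, so the flow is $\mu$-calm.

If $\omega\in\mathcal F(\Phi)$, then $\omega(1)=p\,dw$ for some $p$, and $\omega(0)=p\,dw+p\,dx_1$. Condition (2) at time $0$ forces $p=0$. ◇

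Flows with excursions larger than $\sqrt\varepsilon$ can therefore detect conditions beyond Goh's. We do not characterize the intersection of the spaces $\mathcal F(\Phi)$ over all reference flows.
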